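# A Parity Law for Online Learning of Noisy Data with Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Cesa-Bianchi, Shalev-Shwartz and Shamir showed that kernel predictors can be learned online under unknown zero-mean noise of bounded variance, if the learner tosses coins to decide how many noisy copies of each instance to request. They proved that one copy is not enough, and asked for stronger lower bounds for nonlinear kernels. We determine what any fixed number $k$ of copies can achieve. For noise variance $\sigma^2$, a Gaussian kernel, and any smooth convex classification-calibrated loss, the optimal long-run regret per round is $\Theta(\sigma^{2\lceil k/2\rceil})$. Thus a second copy leaves the order of the error unchanged, while a third copy squares it. For the squared loss the rate is $(\Theta(\sigma^2/k))^{\lceil k/2\rceil}$, uniformly in $k$ and $\sigma$.

We also determine whether the coins are needed when the number of copies may vary. If the copies of each instance are identically distributed, a deterministic learner attains $O(\sqrt T)$ regret with fewer than five copies per round on average. If the noise law may change between calls, every deterministic learner with a bounded average number of copies has linear regret.

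## 1 Introduction

When features come from an unreliable instrument, the usual remedy is to measure each item several times. The number of repetitions is typically small and is fixed in advance: assays are run in duplicate or in triplicate, and a device carries two or three redundant sensors. We ask how much each repetition is worth to a learner who is evaluated on the noiseless data.

We work in the online model of Cesa-Bianchi, Shalev-Shwartz and Shamir [2]. An adversary chooses both the examples and the noise, subject only to the noise having mean zero and bounded variance. The algorithm of [2] has regret $O(\sqrt T)$ for analytic losses with dot-product or Gaussian kernels, and it requests a random, unbounded number of copies of each instance. The accompanying lower bound rules out a single copy, for the linear kernel. Whether nonlinear kernels admit a stronger lower bound is left there as an open problem.

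We answer this question with matching upper and lower bounds for every number $k$ of copies. If the noise has $L^p$ norm at most $\sigma$, where $2\le p\le\infty$, the optimal long-run regret per round is of order

$$\sigma^{\min\{k+1,\;p\lceil k/2\rceil\}}.$$

This holds for every smooth convex classification-calibrated loss, in every dimension, for Gaussian and exponential kernels and for inhomogeneous polynomial kernels of degree above $k$. The two extreme cases are as follows.

| Number of copies | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Noise bounded by $\sigma$ | $\sigma^2$ | $\sigma^3$ | $\sigma^4$ | $\sigma^5$ | $\sigma^6$ | $\sigma^7$ |
| Variance bounded by $\sigma^2$, as in [2] | $\sigma^2$ | $\sigma^2$ | $\sigma^4$ | $\sigma^4$ | $\sigma^6$ | $\sigma^6$ |

Under the assumptions of [2], every even-numbered copy therefore gains at most a constant factor. With an odd number of copies, on the other hand, a variance bound is as good as an almost sure bound. For example, five copies give error $\sigma^6$ even when the noise has no third moment.

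We then let the number of copies vary, and ask whether the learner has to randomize. The answer depends on one feature of the model: the adversary's freedom to change the noise law between calls for the same instance. Without this freedom, a deterministic stopping rule gives $O(\sqrt T)$ regret with a constant expected number of copies. With it, deterministic learners need $\Theta(\log T/\log\log T)$ copies per round for that regret, already for the squared loss and a Gaussian kernel.

After a review of earlier work, Sec. 2 fixes the model and Sec. 3 explains our tools. The theorems are stated in Sec. 4 and proved in Sec. 5, with one computation deferred to the appendix. Sec. 6 lists open questions.

### 1.1 Related Work

The journal version [3] of [2] shows that one or two copies suffice for the squared loss when the learner has side information about the noise. For unknown noise, its lower bound still concerns one copy, and we know of no published bound for more. A bias of order $\sigma^2$ from a single measurement is classical [4]. Averaging $k$ copies reduces it to $O(\sigma^2/k)$, the bound used in conditional stochastic optimization [7].

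The work closest to our upper bound is that of Zhou, Li and Zhang [17]; see also Jiao and Han [8]. They estimate a smooth function of a mean by expanding it around the sample mean and replacing powers by U-statistics. They analyze the result by comparing it with the expansion around the true mean. Their bias bound of order $k+1$ requires $k+1$ moments of the noise. We use their formula and their comparison, but we expand around the robust center of Nemirovski and Yudin [11] (see also [6]), computed from the same copies. What is new is that this center gives the optimal order under every moment assumption $p\ge2$.

Our lower bound uses moment matching [9], together with the familiar fact that $k$ coin tosses reveal only $k$ moments of a random bias [15]. The parity effect comes from placing the biases in two small clusters, where the coins are almost deterministic.

Our deterministic stopping rule compares pairs of observations, as von Neumann [16] did, and reweights by counting orderings, in the spirit of [5]. It is combined with the telescoping construction of unbiased estimators [1, 13], which normally uses external randomness. Nacu and Peres [10] simulate analytic functions of a coin's bias with exponential tails, for biases bounded away from $0$ and $1$. We need a single rule for all noise laws, including nearly deterministic ones. Our impossibility result for changing noise is reminiscent of that of Santha and Vazirani [14] for deterministic extraction.

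## 2 Setting

Instances lie in the unit ball of $\mathbb R^d$, and labels lie in $\{-1,+1\}$. We consider kernels

$$K(x,x')=e^{-\kappa\|x\|^2/2}\,e^{-\kappa\|x'\|^2/2}\sum_{n\ge0}\beta_n\langle x,x'\rangle^n,$$

where $\kappa\ge0$, $\beta_n\ge0$, and the series converges everywhere. Taking $\kappa=0$ gives dot-product kernels. Taking $\kappa>0$ and $\beta_n=\kappa^n/n!$ gives the Gaussian kernel $e^{-\kappa\|x-x'\|^2/2}$. A feature map is

$$\Psi(x)=e^{-\kappa\|x\|^2/2}\bigl(\sqrt{\beta_n}\,x^{\otimes n}\bigr)_{n\ge0}.$$

Predictors have the form $x\mapsto\langle w,\Psi(x)\rangle$, with $w$ in $\mathcal W=\{w:\|w\|\le B\}$ for a fixed $B>0$.

In round $t$ the learner chooses $w_t\in\mathcal W$. The adversary, who has seen the whole interaction so far, chooses an example $(x_t,y_t)$ and the laws of independent zero-mean vectors $Z_{t,1},Z_{t,2},\dots$ The learner sees $y_t$ and may call an oracle, whose $i$th answer is the *copy* $x_t+Z_{t,i}$.

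Write $|U|_p=(\mathbb E\|U\|^p)^{1/p}$, with the usual meaning for $p=\infty$. We assume that the chosen laws satisfy

$$|Z_{t,i}|_p\le\sigma,\qquad\text{where } 0<\sigma\le1\text{ and }2\le p\le\infty. \tag{1}$$

The model of [2] is the case $p=2$. We call the noise *stationary* if the vectors $Z_{t,1},Z_{t,2},\dots$ of each round share one law. This law may still depend on the round and on the example.

For a convex loss $\ell:\mathbb R\to\mathbb R$, the regret is

$$\mathbb E\Bigl[\sum_{t=1}^T\ell\bigl(y_t\langle w_t,\Psi(x_t)\rangle\bigr)-\min_{w\in\mathcal W}\sum_{t=1}^T\ell\bigl(y_t\langle w,\Psi(x_t)\rangle\bigr)\Bigr].$$

For $k\ge1$, let $R_k(T)$ be the minimax regret over all learners, randomized or not, that make at most $k$ calls per round. The exponent in our bounds is

$$\tau=\tau(k,p)=\min\{k+1,\;p\lceil k/2\rceil\}.$$

Note that $k\le\tau\le k+1$, and that $\tau(k,2)=2\lceil k/2\rceil$.

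## 3 Techniques

The upper bounds combine online gradient descent with a low-bias estimator of the gradient. The lower bounds rest on data that the kernel separates, but whose labels are independent of any $k$ copies.

### 3.1 Online Gradient Descent

As a function of the instance, the gradient of the loss at $w$ is

$$G_{w,y}(x)=y\,\ell'\bigl(y\langle w,\Psi(x)\rangle\bigr)\Psi(x).$$

Online gradient descent [18] tolerates errors in this vector. Estimates with bounded second moment and bias $\delta$ give regret $O(\sqrt T+\delta T)$, as recalled in Lemma 2 below. Our task is therefore to estimate a smooth Hilbert-valued function of $x$ from $k$ copies. We measure its smoothness by

$$M_n=\sup\Bigl\{\tfrac1{n!}\|D^nG_{w,y}(u)\|\;:\;\|u\|\le3,\ w\in\mathcal W,\ y=\pm1\Bigr\},$$

where the norm is that of a multilinear map.

### 3.2 Expanding Around the Median

Let $P(u)=\sum_{n\le k}A_n[u-a,\dots,u-a]$ be a polynomial map, where each $A_n$ is symmetric and $n$-linear. Its *polar form* [12] is

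$$\widehat P(X_1,\dots,X_k)=\sum_{n=0}^k\binom kn^{-1}\sum_{\substack{I\subseteq\{1,\dots,k\}\\|I|=n}}A_n\bigl[(X_i-a)_{i\in I}\bigr]. \tag{2}$$

By polarization, this is the only symmetric map that is affine in each argument and satisfies $\widehat P(u,\dots,u)=P(u)$. Hence it is linear in $P$, and it does not depend on the point $a$ used to write $P$. If $P$ is fixed and the $X_i$ are independent with mean $x$, then $\mathbb E\widehat P=P(x)$.

We define the *center* $c$ of $X_1,\dots,X_k$ in three steps.

1. For each $i$, find the smallest closed ball around $X_i$ that contains more than half of the copies, counted with multiplicity.
2. Take the $X_i$ whose ball is smallest, breaking ties by the lexicographic order of the vectors.
3. Project it onto the ball $\{\|u\|\le3\}$.

Fix $G=G_{w,y}$, and let $P_a^k$ be its Taylor polynomial of degree $k$ at $a$. Our estimator of $G(x)$ is

$$\theta_k(X_1,\dots,X_k)=\widehat{P_c^k}(X_1,\dots,X_k).$$

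It is a symmetric function of the copies. To illustrate the formula, take three real copies, let $c$ be their median, and let $c+a$ and $c+b$ be the other two. The estimate is then

$$G(c)+\tfrac13G'(c)(a+b)+\tfrac16G''(c)\,ab.$$

The same copies choose the center and are substituted into the polar form. This does little harm, because the center can be far from $x$ only if $\lceil k/2\rceil$ of the copies are.

**Lemma 1.** *Suppose $G$ has $k+1$ continuous derivatives. Let $\|x\|\le1$ and $X_i=x+Z_i$, where the $Z_i$ are independent, have mean zero, and satisfy (1). Then*

$$\|\mathbb E\theta_k-G(x)\|\le12^{k+1}M_{k+1}\,\sigma^{\tau}, \tag{3}$$

$$|\theta_k|_2\le V_k:=\sum_{n=0}^k5^nM_n, \tag{4}$$

$$\bigl|\theta_k-\widehat{P_x^k}\bigr|_2\le10^{k+1}M_{k+1}. \tag{5}$$

*Proof.* Let $j=\lceil k/2\rceil$ and $r=\|c-x\|$. Let $z_1\ge\dots\ge z_k$ be the norms $\|Z_i\|$ in decreasing order.

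Call a copy good if it is within $z_j$ of $x$. There are at least $k-j+1>k/2$ good copies, and they are within $2z_j$ of each other. So the selected ball has radius at most $2z_j$. It contains a majority of the copies, and hence a good one. Projection does not increase the distance to $x$, and therefore

$$r\le\min\{3z_j,\,4\}. \tag{6}$$

Expand the difference of the two Taylor polynomials around $x$:

$$P_c^k(u)-P_x^k(u)=\sum_{n=0}^kE_n[u-x,\dots,u-x],\qquad E_n=\frac{D^nP_c^k(x)-D^nG(x)}{n!}.$$

Taylor's theorem, applied to $D^nG$ on the segment from $c$ to $x$, gives $\|E_n\|\le\binom{k+1}nM_{k+1}r^{k+1-n}$. Using (2) with $a=x$, we obtain for every outcome

$$\bigl\|\theta_k-\widehat{P_x^k}\bigr\|\le M_{k+1}\sum_{n=0}^k\binom{k+1}nr^{k+1-n}z_1\cdots z_n\le2^{k+1}M_{k+1}\;r\prod_{i=1}^k\max\{r,z_i\}. \tag{7}$$

By (6), the factor $\max\{r,z_i\}$ is at most $3z_i$ for $i\le j$, and at most $3z_j$ for $i>j$. Since $0\le\tau-k\le1$, we also have $r\le(3z_j)^{\tau-k}4^{k+1-\tau}\le4z_j^{\tau-k}$. Consequently

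$$r\prod_{i=1}^k\max\{r,z_i\}\le4\cdot3^k\,z_1\cdots z_j\,z_j^{\tau-j}\le4\cdot3^k\,(z_1\cdots z_j)^{\tau/j}.$$

Now $\tau/j\le p$, so independence yields

$$\mathbb E(z_1\cdots z_j)^{\tau/j}\le\sum_{|I|=j}\prod_{i\in I}\mathbb E\|Z_i\|^{\tau/j}\le2^k\sigma^\tau.$$

The right side of (7) thus has expectation at most $8\cdot12^kM_{k+1}\sigma^\tau$. As $\mathbb E\widehat{P_x^k}=G(x)$, this proves (3).

For the remaining claims, the variables $4+\|Z_i\|$ are independent and have $L^2$ norm at most $5$. Since $\|X_i-c\|\le4+\|Z_i\|$, formula (2) with $a=c$ gives (4). Since $r\prod_i\max\{r,z_i\}\le4\prod_i(4+\|Z_i\|)$, inequality (7) gives (5). ∎

### 3.3 Hiding the Label

For $k=p=2$, Lemma 1 gives only $\sigma^2$, and the following example shows why. Let the oracle for $x\in[-1,1]$ return $\pm1$ with mean $x$, so that its variance is $1-x^2$. Put the positive examples at $-1$ and $1-\delta$, weighted to have mean zero. Let the negative examples be their mirror image.

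The two classes have the same first and second moments, so two copies have the same joint law in both classes. All the variances are at most $2\delta$. Yet a cubic with roots $0$ and $\pm(1-\delta/2)$ separates the classes, with a margin of order $\delta$. The learner therefore misses a signal as large as the variance itself.

For general $k$, we put $\lceil k/2\rceil+1$ suitably weighted Chebyshev points near each end of the interval.

## 4 Main Results

### 4.1 Algorithm

> **Algorithm 1** (parameters: number of copies $k$, step size $\eta$)
>
> Set $w_1=0$. For $t=1,\dots,T$:
> 1. Receive $y_t$ and request copies $X_1,\dots,X_k$.
> 2. Compute $\tilde g_t=\theta_k(X_1,\dots,X_k)$ for the function $G_{w_t,y_t}$.
> 3. Let $w_{t+1}$ be the projection of $w_t-\eta\tilde g_t$ onto $\mathcal W$.

The algorithm is deterministic and does not use $\sigma$ or $p$. By the product rule, $\tilde g_t$ is a combination of the $2^k$ vectors $D^{|I|}\Psi(c)[(X_i-c)_{i\in I}]$. Inner products of such vectors are directional derivatives of $K$, so the feature space never has to be represented explicitly.

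**Theorem 1.** *Let $\ell$ be convex with $k+2$ continuous derivatives. Then $M_0,\dots,M_{k+1}$ are bounded independently of $d$, and Algorithm 1 with $\eta=B/(V_k\sqrt T)$ has regret at most*

$$2B\cdot12^{k+1}M_{k+1}\,\sigma^\tau T+2BV_k\sqrt T.$$

### 4.2 No Fixed Number of Copies is Enough

Let $\underline\beta_k=\min\{\beta_0,\dots,\beta_{k+1}\}$.

**Theorem 2.** *Let $\ell$ be convex and differentiable at $0$, with $\ell'(0)<0$. There is a constant $c_0>0$, depending only on $\ell$, $K$ and $B$, such that for all $k,T,d,\sigma,p$,*

$$R_k(T)\ge c_0\,9^{-(k+1)}\sqrt{\underline\beta_k}\;\sigma^\tau T.$$

The hard examples are i.i.d. and one-dimensional, and their noise is stationary. The learner may be told the distribution of the instances and the conditional law of a copy given the instance. It may also predict with arbitrary bounded functions instead of elements of $\mathcal W$.

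Together, the two theorems identify the exponent.

**Corollary 1.** *Let $\ell$ be convex and infinitely differentiable, with $\ell'(0)<0$, and suppose $\underline\beta_k>0$. There are constants $c,C>0$, depending only on $k,\ell,K,B$, such that*

$$c\,\sigma^\tau T\le R_k(T)\le C\bigl(\sigma^\tau T+\sqrt T\bigr).$$

For odd $k$, the exponent is $k+1$ for all $p\ge2$. For even $k$, it rises from $k$ at $p=2$ to $k+1$ at $p=2+2/k$.

### 4.3 Examples

We take $p=2$ throughout this subsection.

**Example 1.** Consider a Gaussian kernel and the squared loss $\ell(a)=(1-a)^2$. There are constants $c,C>0$, depending only on $\kappa$ and $B$, such that for all $k,\sigma,T,d$,

$$\Bigl(\frac{c\,\sigma^2}k\Bigr)^{\lceil k/2\rceil}T\;\le\;R_k(T)\;\le\;\Bigl(\frac{C\sigma^2}k\Bigr)^{\lceil k/2\rceil}T+C\sqrt T.$$

The computation is in Appendix A. Taking logarithms shows that, for fixed $\sigma$, the least $k$ giving regret $O(\sqrt T)$ is $(1+o(1))\log T/\log\log T$.

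**Example 2.** Consider a Gaussian kernel with the logistic, exponential or squared loss, and let $\sigma^2=T^{-\alpha}$ for a fixed $\alpha>0$. By Corollary 1, $R_k(T)=O(\sqrt T)$ exactly when $\alpha\lceil k/2\rceil\ge1/2$. The least sufficient number of copies is $2\lceil1/(2\alpha)\rceil-1$, which is always odd.

**Example 3.** For the kernel $(1+\langle x,x'\rangle)^m$, Corollary 1 applies to all $k<m$. For the loss $\ell(a)=-a$ we have $M_{m+1}=0$, so $m$ copies give regret $O(\sqrt T)$. Thus the hypothesis on the kernel cannot simply be dropped.

### 4.4 Learning Without Coins

By Theorem 2, sublinear regret with a Gaussian kernel requires the number of calls per round to be unbounded. This leaves open whether that number has to be chosen by tossing coins.

Call a learner *deterministic* if its predictors and its decisions to call the oracle are functions of the labels and copies seen so far. Let $N_t$ be its number of calls in round $t$. For the positive result we assume, as in [2], that $\ell'(a)=\sum_n\gamma_na^n$ for all $a\in\mathbb R$. We write

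$$\ell'_+(a)=\sum_n|\gamma_n|a^n,\qquad\psi(r)=e^{\kappa r^2/2}\sum_n\sqrt{\beta_n}\,r^n,\qquad\Gamma(r)=\ell'_+\bigl(B\psi(r)\bigr)\,\psi(r).$$

All three functions are finite everywhere.

**Theorem 3.** *Let $\ell$ be convex, with $\ell'$ given by an everywhere convergent power series. Against stationary noise, there is a deterministic learner with regret at most $4B\,\Gamma(18)\sqrt T$. In every round, conditionally on the past, it satisfies*

$$\mathbb P(N_t>2n)\le(17/32)^n\quad\text{for all integers }n\ge0,\qquad\mathbb EN_t\le64/15.$$

One cannot prove this by first extracting fair bits from the noise. The expected wait for two distinct copies is unbounded over the admissible noise laws, and without noise it never ends. Our estimator instead uses correction terms that vanish on samples with too many ties. We have not optimized the constant in Theorem 3, and we make no claim about this learner's running time.

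**Theorem 4.** *Let $\ell$ and $c_0$ be as in Theorem 2, let $n\ge1$ be an integer, and set $k=8n$. Suppose a deterministic learner satisfies $\mathbb E\sum_tN_t\le nT$ against every adversary of Sec. 2. Then against some adversary, whose noise is bounded by $\sigma$ almost surely, its regret is at least*

$$\frac{c_0}2\sqrt{\underline\beta_k}\,\Bigl(\frac\sigma{9k}\Bigr)^{k+1}T.$$

For a Gaussian kernel and fixed $\sigma$, this bound is $e^{-O(n\log(n+1))}T$. It is linear in $T$ for every constant $n$, and regret $O(\sqrt T)$ requires $n=\Omega(\log T/\log\log T)$. For the squared loss, Algorithm 1 attains this order by Example 1. In contrast, the randomized learner of [2] needs only a constant expected number of copies in the same model.

## 5 Proofs

### 5.1 Preliminary Results and Proof of Theorem 1

Let $\mathbb E_t$ denote expectation conditioned on the past and on the adversary's choices in round $t$. Write $g_t=G_{w_t,y_t}(x_t)$. The first lemma is standard.

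**Lemma 2.** *Suppose $\|\mathbb E_t\tilde g_t-g_t\|\le\delta$ and $\mathbb E_t\|\tilde g_t\|^2\le V^2$ for all $t$. Then projected gradient descent with $w_1=0$ and $\eta=B/(V\sqrt T)$ has regret at most $2B\delta T+2BV\sqrt T$.*

*Proof.* The analysis of [18] gives, for every outcome and every $w\in\mathcal W$,

$$\sum_t\langle\tilde g_t,w_t-w\rangle\le\frac{B^2}{2\eta}+\frac\eta2\sum_t\|\tilde g_t\|^2.$$

Let $\zeta_t=\tilde g_t-\mathbb E_t\tilde g_t$. By convexity, the excess loss over any $w\in\mathcal W$ is at most

$$\sum_t\langle g_t,w_t-w\rangle\le\frac{B^2}{2\eta}+\frac\eta2\sum_t\|\tilde g_t\|^2+2B\delta T-\sum_t\langle\zeta_t,w_t\rangle+B\Bigl\|\sum_t\zeta_t\Bigr\|.$$

The right side does not depend on $w$. Its first two terms together have expectation at most $BV\sqrt T$. Since the $\zeta_t$ are martingale differences, the fourth term has mean zero, and the fifth has expectation at most $BV\sqrt T$. ∎

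**Lemma 3.** *If $\ell$ has $n+1$ continuous derivatives, then $M_n$ is bounded independently of $d$. If $\ell'$ is an everywhere convergent power series, then $\sum_nM_n\rho^n\le\Gamma(3+\rho)$ for all $\rho\ge0$.*

*Proof.* Say that a map $F$ is dominated by an everywhere convergent series $\sum_ma_mr^m$ if $F(x)=\sum_mA_m[x,\dots,x]$ for $m$-linear maps with $\|A_m\|\le a_m$. Symmetrizing $A_m$ does not increase its norm. Termwise differentiation then gives

$$\frac1{n!}\|D^nF(u)\|\le\sum_{m\ge n}a_m\binom mn3^{m-n}\qquad\text{for }\|u\|\le3. \tag{8}$$

Sums of maps are dominated by the sums of their series. The product of a scalar map and a vector map is dominated by the product of their series.

It follows that $\Psi$ is dominated by $\psi$, and $y\langle w,\Psi\rangle$ by $B\psi$. By (8), their derivatives on $\{\|u\|\le3\}$ have bounds independent of $d$. The chain and product rules now give the first claim.

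In the analytic case, $G_{w,y}$ is dominated by $\Gamma$. Multiplying (8) by $\rho^n$ and summing over $n$ gives the second claim. ∎

Theorem 1 follows from Lemma 3, and from Lemma 2 with the values of $\delta$ and $V$ given by (3) and (4).

### 5.2 Proof of Theorem 2

We first construct the distribution on the line.

**Lemma 4.** *Let $k\ge1$, $j=\lceil k/2\rceil$ and $0<h,\varepsilon\le1/2$. There are a finitely supported random pair $(S,Y)\in[-h,h]\times\{-1,1\}$ and a polynomial $q$ of degree $k+1$ with the following properties.*

1. *$h^2-S^2\le h^2\varepsilon$.*
2. *$\mathbb E[Y\,P(S)]=0$ for every polynomial $P$ of degree at most $k$.*
3. *$Y\,q(S)\ge4^{-j}h^{k+1}\varepsilon^j$.*
4. *The leading coefficient of $q$ is $\pm1$, and all its roots lie in $[-h,h]$. If $k$ is even, then $q(0)=0$.*

*Proof.* Let $b=k+1-2j$, which is $0$ for odd $k$ and $1$ for even $k$. For $i=0,\dots,j$ set

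$$v_i=\frac{1+\cos(i\pi/j)}2,\qquad\lambda_i=\prod_{m\ne i}\frac1{v_i-v_m},\qquad s_i=h\sqrt{1-\varepsilon v_i}.$$

The $\lambda_i$ are the weights of a divided difference, so $\sum_i\lambda_iQ(v_i)=0$ whenever $\deg Q<j$. The $v_i$ are decreasing, so $\lambda_i$ has sign $(-1)^i$.

Let $\nu$ be the signed measure with mass $\lambda_is^{-b}$ at each of the points $s=\pm s_i$. Draw $S$ from $|\nu|$, normalized to a probability measure, and let $Y$ be the sign of $\nu(\{S\})$. Property 1 is immediate.

For property 2, note that $\mathbb E[YP(S)]$ is proportional to

$$\sum_i\lambda_i\,\frac{P(s_i)+(-1)^bP(-s_i)}{s_i^b}.$$

If $\deg P\le k$, the fraction is an even polynomial in $s_i$ of degree at most $2j-2$. It is therefore a polynomial in $v_i$ of degree less than $j$, and the sum vanishes.

Let $\mathrm{Ch}_j$ be the Chebyshev polynomial defined by $\mathrm{Ch}_j(\cos\phi)=\cos j\phi$. It has leading coefficient $2^{j-1}$, and all its roots lie in $(-1,1)$. Hence

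$$q(s)=2^{1-2j}(h^2\varepsilon)^j\,s^b\;\mathrm{Ch}_j\Bigl(\frac{2(h^2-s^2)}{h^2\varepsilon}-1\Bigr)$$

has property 4. At $s=\pm s_i$ the Chebyshev factor equals $(-1)^i$, so $q(S)$ has the same sign as $Y$. Thus $Yq(S)=2^{1-2j}h^{2j}\varepsilon^j|S|^b$. Since $|S|\ge h/2$, property 3 follows. ∎

Next we turn this distribution into a learning problem. Let $\mathbf e$ be the first coordinate vector of $\mathbb R^d$. We may assume $\underline\beta_k>0$, since otherwise the theorem only asserts $R_k(T)\ge0$, which uniformly random labels ensure by convexity.

**Lemma 5.** *Let $\ell$ be as in Theorem 2. There are a finitely supported random example $(x,Y)$, an oracle whose answers are i.i.d. given $x$, and a vector $u\in\mathcal W$, with the following properties.*

1. *The answers lie in $\{\pm h\mathbf e\}$ for some $h>0$, and the noise satisfies (1). If $p=\infty$, then $h=\sigma/2$.*
2. *The tuples $(Y,X_1,\dots,X_k)$ and $(-Y,X_1,\dots,X_k)$ have the same law.*
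3. *For every outcome, $\ell(Y\langle u,\Psi(x)\rangle)\le\ell(0)-\gamma$, where $\gamma=c_0\,9^{-(k+1)}\sqrt{\underline\beta_k}\,\sigma^\tau$.*
4. *If $k$ is even, then $\langle u,\Psi(0)\rangle=0$.*

*Proof.* Take $(S,Y)$ from Lemma 4 and put $x=S\mathbf e$. The oracle returns $\pm h\mathbf e$ with probabilities $(1\pm S/h)/2$. Its noise has mean zero, norm at most $2h$, and variance $h^2-S^2\le h^2\varepsilon$. We choose the parameters according to which term defines $\tau$.

- If $\tau=k+1$, take $h=\sigma/2$ and $\varepsilon=1/2$. The noise is then bounded by $\sigma$.
- If $\tau=pj<k+1$, take $h=1/2$ and $\varepsilon=\sigma^p/2$. The noise is bounded by $1$, so $\mathbb E\|Z\|^p\le\mathbb E\|Z\|^2\le\sigma^p$.

This proves property 1. In both cases, since $j\le(k+1)/2$,

$$Yq(S)\ge2^{-(k+1)-3j}\sigma^\tau\ge6^{-(k+1)}\sigma^\tau. \tag{9}$$

Given $S$, the probability of any fixed string of $k$ answers is a polynomial in $S$ of degree $k$. By property 2 of Lemma 4, the string occurs with $Y=1$ and with $Y=-1$ with equal probability. This proves property 2.

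Choose $a_0>0$ such that $\ell(a)\le\ell(0)-|\ell'(0)|a/2$ on $[0,a_0]$, and put $A=\min\{B,a_0/\sqrt{\beta_0}\}$. For $n\le k+1$, the function $z\mapsto\langle\mathbf e,z\rangle^ne^{-\kappa\|z\|^2/2}$ is represented by the vector $\beta_n^{-1/2}\mathbf e^{\otimes n}$, whose norm is at most $\underline\beta_k^{-1/2}$. The absolute values of the coefficients of $q$ sum to at most $(1+h)^{k+1}\le(3/2)^{k+1}$. So there is a vector $u$ with $\|u\|\le A\le B$ and

$$\langle u,\Psi(z)\rangle=A\sqrt{\underline\beta_k}\,(2/3)^{k+1}\,q(\langle\mathbf e,z\rangle)\,e^{-\kappa\|z\|^2/2}.$$

Property 4 follows from $q(0)=0$. By (9) and the bound $|q(S)|\le(2h)^{k+1}\le1$,

$$Ae^{-\kappa/8}\,9^{-(k+1)}\sqrt{\underline\beta_k}\,\sigma^\tau\le Y\langle u,\Psi(x)\rangle\le a_0.$$

Property 3 therefore holds with $c_0=A\,e^{-\kappa/8}|\ell'(0)|/2$. ∎

To prove the theorem, let the adversary draw one uniform sign $\xi$. In round $t$ it presents $(x_t,\xi Y_t)$, where the pairs $(x_t,Y_t)$ are drawn independently as in Lemma 5. We may give the learner all $k$ copies in every round.

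By property 2, the observations are independent of $\xi$. Hence $\xi$ is independent of $(f_t,x_t,Y_t)$, where $f_t$ is the learner's predictor in round $t$. Convexity gives

$$\mathbb E\,\ell\bigl(\xi Y_tf_t(x_t)\bigr)=\tfrac12\,\mathbb E\bigl[\ell(f_t(x_t))+\ell(-f_t(x_t))\bigr]\ge\ell(0).$$

The comparator $\xi u$ loses at most $\ell(0)-\gamma$ in every round. So the regret, averaged over $\xi$, is at least $\gamma T$, and it is at least $\gamma T$ for one of the two signs. ∎

### 5.3 Proof of Theorem 3

Fix a round, write $G=G_{w_t,y_t}$ and $x=x_t$, and let $X_1,X_2,\dots$ be the i.i.d. copies. We construct an unbiased estimate of $G(x)$ without tossing coins.

Say that an ordered pair $(X,X')$ *passes* if $X$ strictly precedes $X'$ in the lexicographic order, or if $X=X'$ and $\|X\|>3$. For $n\ge2$, let $\pi_n$ be the fraction of the $n!$ permutations of $X_1,\dots,X_n$ under which the first $\lfloor n/2\rfloor$ disjoint consecutive pairs all pass. Also let

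$$\Delta_n=\theta_n(X_1,\dots,X_n)-\frac1n\sum_{i=1}^n\theta_{n-1}(X_{-i}),$$

where $X_{-i}$ is the list $X_1,\dots,X_n$ without $X_i$. Both $\pi_n$ and $\Delta_n$ are symmetric functions of $X_1,\dots,X_n$.

> **Subroutine 1**
>
> 1. Request pairs $(X_1,X_2),(X_3,X_4),\dots$ until one fails to pass. Let $N$ be the number of copies requested.
> 2. Return $\Theta=\theta_1(X_1)+\sum_{n=2}^{N-1}\Delta_n/\pi_n$.

The event $\{N>n\}$ says exactly that the first $\lfloor n/2\rfloor$ pairs pass. On this event $\pi_n>0$, so $\Theta$ is well defined.

We first bound the number of calls. By Markov's inequality, $\mathbb P(\|X\|>3)\le\mathbb P(\|Z\|>2)\le1/4$. By symmetry, a pair passes with probability

$$\tfrac12\,\mathbb P(X\ne X')+\mathbb P(X=X',\|X\|>3)\le\tfrac12+\tfrac12\,\mathbb P(\|X\|>3)^2\le\tfrac{17}{32}.$$

The pairs are independent, which gives both claims about $N_t$.

The next lemma shows that the weights $1/\pi_n$ are moderate wherever they are needed.

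**Lemma 6.** *For every $n\ge2$ and every sample, either $\Delta_n=0$ or $\pi_n\ge2^{-n}$.*

*Proof.* A set of $m<n$ indices is contained in $n-m$ of the lists $X_{-i}$, and $\frac{n-m}n\binom{n-1}m^{-1}=\binom nm^{-1}$. So (2) gives, for every point $a$,

$$\widehat{P_a^n}(X_1,\dots,X_n)-\frac1n\sum_{i=1}^n\widehat{P_a^{n-1}}(X_{-i})=\frac1{n!}D^nG(a)[X_1-a,\dots,X_n-a]. \tag{10}$$

Suppose some value $a$ with $\|a\|\le3$ occurs more than $\lceil n/2\rceil$ times. Then it forms a strict majority of the sample and of every $X_{-i}$, so all the centers equal $a$. Hence $\Delta_n$ equals the right side of (10). This vanishes, because some $X_i$ equals $a$.

Now suppose there is no such value. Partition the indices into classes: indices with the same value in $\{\|u\|\le3\}$ form one class, and every other index is a class by itself. Each class has at most $\lceil n/2\rceil$ members. Any two indices from different classes pass in at least one of their two orders.

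We claim that $2m$ indices, in classes of size at most $m$, have at least $m!$ perfect matchings with no pair inside a class. Fix an index in a largest class. It has at least $m$ possible partners. Once it and its partner are removed, all classes have size at most $m-1$. Indeed, if a second class had size $m$, then these two classes contained all the indices, and the partner came from the second one. The claim follows by induction.

If $n=2m$, the pairs of each matching can be listed in $m!$ orders, which gives at least $(m!)^2$ passing permutations.

If $n=2m+1$, we first choose the index to be placed last, so that the remaining classes have size at most $m$. If some class has size $m+1$, any of its members will do, and otherwise any index will do. So there are at least $m+1$ choices, and at least $(m+1)!\,m!$ passing permutations.

In both cases $\pi_n\ge\binom n{\lfloor n/2\rfloor}^{-1}\ge2^{-n}$. ∎

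Put $U_n=\mathbf 1\{N>n\}\,\Delta_n/\pi_n$, with $U_n=0$ when $N\le n$. The law of the sample is invariant under permutations, and the average of $\mathbf 1\{N>n\}$ over permutations of $X_1,\dots,X_n$ is $\pi_n$. By Lemma 6,

$$\mathbb EU_n=\mathbb E\Delta_n=\mathbb E\theta_n-\mathbb E\theta_{n-1},\qquad|U_n|_2\le2^{n/2}|\Delta_n|_2.$$

Using (5) for $n$ and for $n-1$ copies, together with (10) at $a=x$, we get

$$|\Delta_n|_2\le10^{n+1}M_{n+1}+(10^n+1)M_n.$$

Since $2^{n/2}(10^n+1)\le15^n$ for $n\ge2$, inequality (4) and Lemma 3 yield

$$|\theta_1|_2+\sum_{n\ge2}|U_n|_2\le2\sum_{n\ge0}15^nM_n\le2\Gamma(18).$$

So the series $\Theta=\theta_1+\sum_{n\ge2}U_n$ converges absolutely in $L^2$, and $|\Theta|_2\le2\Gamma(18)$. Its expectation telescopes to $\lim_n\mathbb E\theta_n$. By (5) this limit is $G(x)$, because $10^{n+1}M_{n+1}\to0$.

Use $\Theta$ as $\tilde g_t$ in Algorithm 1. Lemma 2, with $\delta=0$ and $V=2\Gamma(18)$, completes the proof. ∎

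### 5.4 Proof of Theorem 4

As before, we may assume $\underline\beta_k>0$. Apply Lemma 5 with $k=8n$, with $p=\infty$, and with $\sigma/k$ in place of $\sigma$. This gives

$$h=\frac\sigma{2k},\qquad\gamma=c_0\sqrt{\underline\beta_k}\Bigl(\frac\sigma{9k}\Bigr)^{k+1},\qquad\langle u,\Psi(0)\rangle=0.$$

The adversary draws one uniform sign $\xi$. At the start of each round it knows the learner's past observations, and hence its stopping rule for that round. Call the round *long* if there are a label $y$ and answers $a_1,\dots,a_k\in\{\pm h\mathbf e\}$ on which the learner would make more than $k$ calls. Otherwise call it *short*.

**Short rounds.** The adversary presents $(x,\xi Y)$ with the oracle of Lemma 5. The learner requests at most $k$ copies, so the law of what it sees does not depend on $\xi$.

**Long rounds.** The adversary takes the first such $(y,a_1,\dots,a_k)$ in some fixed order. It presents $x_t=0$ with a fresh uniform label. For $i\le k$, the $i$th copy is, independently,

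$$a_i\quad\text{with probability }1-\tfrac1{2k},\qquad-(2k-1)a_i\quad\text{with probability }\tfrac1{2k}.$$

Later copies are noiseless. All these laws have mean zero and are bounded by $\sigma$.

In a long round, the label equals $y$ and the first $k$ copies equal $a_1,\dots,a_k$ with probability at least $\frac12(1-\frac1{2k})^k\ge\frac14$. A long round therefore costs at least $k/4=2n$ calls in conditional expectation. By the assumed budget, the expected number of long rounds is at most $T/2$.

The type of each round is a function of the earlier observations. In neither type does the conditional law of the new observations depend on $\xi$. By induction, the whole sequence of observations is independent of $\xi$.

As in Sec. 5.2, convexity now shows that the learner's expected loss is at least $\ell(0)$ in every round. In short rounds we average over $\xi$, and in long rounds over the fresh label. The comparator $\xi u$ loses exactly $\ell(0)$ in long rounds, and at most $\ell(0)-\gamma$ in short ones. The regret, averaged over $\xi$, is thus at least $\gamma T/2$, and one of the two signs attains this bound. ∎

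## 6 Future Work

Corollary 1 requires the kernel to contain all degrees up to $k+1$. For linear kernels, and for polynomial kernels of degree at most $k$, the curvature of the loss may lead to other exponents, which we have not determined. The constants $c$ and $C$ in Example 1 are far apart, and it would be useful to know the exact factor gained by an even-numbered copy. Finally, the adversary of Theorem 4 adapts to earlier rounds. Against an oblivious adversary, a deterministic learner might be able to use the noise of past rounds in place of coins.

## Appendix A. Proof of Example 1

All constants below depend only on $\kappa$ and $B$. For the Gaussian kernel, the Cauchy–Schwarz inequality gives

$$\sum_n\frac{(\sqrt\kappa\,r)^n}{\sqrt{n!}}\le\Bigl(\sum_n\frac{(2\kappa r^2)^n}{n!}\Bigr)^{1/2}\Bigl(\sum_n2^{-n}\Bigr)^{1/2}=\sqrt2\,e^{\kappa r^2}.$$

For the squared loss $\ell'_+(a)=2+2a$, so $\Gamma(r)\le C_1e^{3\kappa r^2}$. Lemma 3 with $\rho=5$ gives $V_k\le\Gamma(8)$ for all $k$. With $\rho=\sqrt{k+1}$, it gives

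$$M_{k+1}\le\frac{\Gamma(3+\sqrt{k+1})}{(k+1)^{(k+1)/2}}\le\Bigl(\frac{C_2}{k+1}\Bigr)^{(k+1)/2}.$$

In the other direction, $\beta_n=\kappa^n/n!$ implies

$$\sqrt{\underline\beta_k}\ge\Bigl(\frac{\min\{1,\kappa\}}{k+1}\Bigr)^{(k+1)/2}.$$

Let $j=\lceil k/2\rceil$, so that $\tau=2j$. We have $k+1\le3j$ and $k^j\le(k+1)^{(k+1)/2}\le(4k)^j$. Substituting these estimates into Theorems 1 and 2 yields the two bounds of Example 1. ∎
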